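\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Global Exact Nash Equilibrium Seeking for Regular Nonquadratic Games with a Doubly Logarithmic Number of Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many control updates model-free Nash equilibrium seeking requires when the payoffs are not quadratic. We consider $N$ players with scalar actions and payoffs concave in their own actions, whose pseudo-gradient has a bounded, Lipschitz and uniformly invertible Jacobian. No monotonicity, diagonal dominance or Hurwitz condition is imposed. The players share a clock and a probing schedule, exchange no messages, and know no constant of the game. Each measures only its own payoff, exactly or with noise that vanishes fast enough. We construct an event-triggered extremum seeking policy that converges to the exact equilibrium from every initial condition, at any assigned exponential rate and with a uniform dwell time. Accuracy $\varepsilon$ costs at most $8N\log_2\ln(1/\varepsilon)+\mathcal O(1)$ events. A variant handles several nondegenerate equilibria, provided that the Jacobian block of $N-1$ players is uniformly invertible and the pseudo-gradient stays away from zero at infinity. Conversely, every deterministic, exponentially convergent scheme with a held integrator input and a fixed Lipschitz dither needs $\frac13\log_2\ln(1/\varepsilon)-\mathcal O(1)$ events on some game of the class, even if it is centralized. For fixed $N$, the doubly logarithmic order is therefore optimal among such schemes.
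\end{abstract}

\section{INTRODUCTION}

Noncooperative games model decision makers whose rewards are coupled but who cannot sign agreements. Their central solution concept is the Nash equilibrium, a profile from which nobody gains by deviating alone \cite{BO}. In markets and engineered networks, a player often observes its reward without knowing the function that produces it.

Extremum seeking (ES) suits this situation. Frihauf, Krsti\'c and Ba\c sar \cite{FKB} showed that sinusoidal probing achieves local Nash equilibrium seeking (NES), up to a residual error, in quadratic and nonquadratic games. Decaying probing amplitudes were later used to remove such errors in optimization \cite{YDK} and in games \cite{Zahedi}. These laws update the actuators continuously.

When actuation passes through a network, every update has a cost, which motivates event-triggered ES \cite{ETES}. Rodrigues, Oliveira, Krsti\'c and Ba\c sar brought this idea to quadratic duopolies \cite{ROKB1}, and then to strictly diagonally dominant quadratic games with $N$ players \cite{ROKB2}. These are the works closest to ours. For a Hurwitz average loop, small triggering thresholds and a large frequency $\omega$, Theorem~1 of each paper states a dwell time and the local estimate
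\begin{equation}\label{eq:old}
\|\theta(t)-\theta^*\|\le \bar M e^{-mt}+\mathcal O(a+1/\omega),
\end{equation}
where $\theta$ is the action profile, $\theta^*$ the equilibrium and $a$ the probing amplitude. The recent small-gain designs \cite{SG1,SG2} avoid averaging, but they treat a single optimizer of a quadratic map and also leave a residual error in a local estimate. Moreover, a dwell time bounds the number of events only by a linear function of time.

This paper replaces \eqref{eq:old} with a global estimate without a residual term, extends it beyond quadratic payoffs, and finds the optimal order of the number of events. Throughout, each payoff is concave in the player's own scalar action, and the Jacobian $H$ of the pseudo-gradient is bounded and Lipschitz.
\begin{itemize}
\item If $H^{-1}$ is bounded, one game-independent policy converges globally at any assigned exponential rate, with $\mathcal O(\log t)$ events up to time $t$ (Theorem~\ref{th:main}). This class contains all the games of \cite{ROKB1,ROKB2}, as well as games in which gradient play is unstable for all positive gains.
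\item With an added search, the same rate and event count hold for games with several nondegenerate equilibria, if the pseudo-gradient stays away from zero at infinity and a principal block of $H$ of order $N-1$ has a bounded inverse (Theorem~\ref{th:multi}). In a duopoly, the last condition only asks that one payoff be strongly concave.
\item No deterministic, exponentially convergent scheme with this actuation structure and a fixed Lipschitz dither improves the order $\log t$, even on arbitrarily small perturbations of a known quadratic game (Theorem~\ref{th:lower}).
\end{itemize}
We keep the sinusoidal dither, the hold and the integrator of \cite{ROKB1}, but change the estimator, the trigger and the update law. The players need a common clock and must know $N$. The transient constants can be large.

The policy lets the players perform a joint Newton step although none of them knows $H$. Each player extrapolates a scalar sequence that obeys an approximate Cayley--Hamilton recurrence. Such recurrences underlie Wiedemann's linear solver \cite{W}, finite-time consensus \cite{SH}, and the quadratically convergent use of Wynn's epsilon algorithm \cite{G}. Here we bound the fitted coefficients, which controls the error without any rank condition, and we saturate each player's residual, which damps the step without coordination. Testing the trigger on a clock follows periodic event-triggered control \cite{HDT}, and the search uses the rule ``stay when satisfied'' from uncoupled learning \cite{HM}. The lower bound is a resisting-oracle argument \cite{NY}. Doubly logarithmic bounds are known for point queries \cite{ASS}, whereas a single event here reveals the payoffs along a whole curve.

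\section{Game with Nonquadratic Payoffs: General Formulation}

Player $i\in\{1,\dots,N\}$, with $N\ge2$, chooses $\theta_i\in\mathbb R$ and receives $J_i(\theta)$. We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, and set
\[
G_i(\theta)=\frac{\partial J_i}{\partial\theta_i}(\theta),\qquad H(\theta)=\frac{\partial G}{\partial\theta}(\theta),\qquad V(\theta)=\|G(\theta)\|.
\]

\begin{assumption}\label{as:smooth}
Each $J_i$ is continuous, and is concave and differentiable in $\theta_i$. The map $G$ is $C^1$, and there is an $L$ such that $\|H(\theta)\|\le L$ and $\|H(\theta)-H(\theta')\|\le L\|\theta-\theta'\|$ for all $\theta,\theta'$.
\end{assumption}

By concavity, the Nash equilibria are exactly the zeros of $G$. In addition,
\begin{equation}\label{eq:taylor}
\|G(x+w)-G(x)-H(x)w\|\le L\|w\|^2 .
\end{equation}
We use one of two alternative regularity conditions.

\begin{assumption}\label{as:inv}
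There is a $\beta$ such that $\|H(\theta)^{-1}\|\le\beta$ for all $\theta$.
\end{assumption}

\begin{assumption}\label{as:multi}
The leading block $H_F$ of $H$ of order $N-1$ satisfies $\|H_F(\theta)^{-1}\|\le\beta$ for some $\beta$ and all $\theta$. An equilibrium exists, $H$ is nonsingular at every equilibrium, and $\liminf_{\|\theta\|\to\infty}V(\theta)>0$.
\end{assumption}

Hadamard's theorem \cite[Theorem~5.3.10]{OR} states that a $C^1$ map of a Euclidean space into itself, whose inverse Jacobian exists everywhere and is bounded by $\beta$, is a diffeomorphism of that space. Its inverse is then $\beta$-Lipschitz. Under Assumption~\ref{as:inv}, there is thus a unique equilibrium $\theta^*$, and $\|\theta-\theta^*\|\le\beta V(\theta)$. Every quadratic game with $H_{ii}<0$ and $H$ invertible satisfies Assumptions~\ref{as:smooth} and~\ref{as:inv}. The players know neither $L$ nor $\beta$.

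\subsection{Probing Signals and Time Schedule}

Choose any $\omega>0$, $\lambda>0$ and $a\in(0,1]$, and let $T=2\pi/\omega$. The frequencies are $\omega_i=\omega_i'\omega$, where the positive integers $\omega_i'$ satisfy
\begin{equation}\label{eq:freq}
d_i:=\gcd\{\omega_j':j\ne i\}\quad\text{does not divide }\omega_i',\qquad i=1,\dots,N .
\end{equation}
In particular, they are distinct. The pair $(27,22)$ used in \cite{ROKB1} qualifies. In general, one can fix $N$ distinct primes and let $\omega_i'$ be the product of all but the $i$-th.

A \emph{slot} lasts $2T$. A \emph{round} consists of $2N$ slots and lasts $T_r=4NT$. \emph{Epoch} $p=0,1,\dots$ consists of $2^p$ rounds and starts at $t_p=(2^p-1)T_r$. Its parameters are
\begin{equation}\label{eq:sched}
\gamma_p=\exp(-\lambda T_r2^{p+1}),\qquad a_p=a\gamma_p^2,\qquad r_p=2^{-p/2},\qquad B_p=2^{p/4}.
\end{equation}
Thus $\gamma_{p+1}=\gamma_p^2$, and $\gamma_p\le e^{-\lambda t}$ for all $t$ in epoch $p$. During that epoch,
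\begin{equation}\label{eq:loop}
\theta_i=\hat\theta_i+S_i,\qquad S_i(t)=a_p\sin(\omega_it),\qquad \dot{\hat\theta}_i=u_i,\qquad y_i=J_i(\theta)+\nu_i .
\end{equation}
The noise $\nu_i$ is measurable, with $|\nu_i(t)|\le a_p^3$, and may be zero. The dither $S$ is fixed in advance. It is Lipschitz, since its amplitude changes only at common zeros of the sines.

The input $u$ is piecewise constant and right-continuous. An \emph{event} is an instant at which at least one $u_i$ changes. The number of events in $(0,t]$ is denoted by $n(t)$, and it bounds the number of updates of each player.

\subsection{Estimation of the Pseudo-Gradient}

The trigger of \cite{ROKB1} applies a relative threshold to the product $(2/a_i)\sin(\omega_it)y_i(t)$. As observed in \cite{SG1}, such a rule makes events accumulate at the zeros of the sine. We therefore demodulate over a full period. All players keep $u_i=0$ during the first half $[\tau,\tau+T)$ of each slot, and player $i$ computes
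\begin{equation}\label{eq:est}
\hat G_i=\frac{2}{a_pT}\int_\tau^{\tau+T}\sin(\omega_it)\,y_i(t)\,dt .
\end{equation}

\begin{lemma}\label{le:est}
Let Assumption~\ref{as:smooth} hold and put $C_0=2LN^2+2$. If $\hat\theta=x$ during the measurement, then $|\hat G_i-G_i(x)|\le C_0a_p^2$. Two estimates of player $i$ taken at the same $x$ in the same epoch differ by at most $4a_p^2$.
\end{lemma}

\textit{Proof:} Let $s=(\sin\omega_jt)_{j=1}^N$, and let $e_i$ be the $i$-th unit vector. Integrating $G_i$ along the $i$-th coordinate and using \eqref{eq:taylor} gives
\[
J_i(x+a_ps)=J_i\big(x+a_p(s-s_ie_i)\big)+a_ps_iG_i(x)+a_p^2s_i\big[H(x)(s-\tfrac12s_ie_i)\big]_i+\zeta ,
\]
where $|\zeta|\le LN^2a_p^3$. The first term has period $T/d_i$, so it is orthogonal to $s_i$ by \eqref{eq:freq}. The second contributes $G_i(x)$ to \eqref{eq:est}. The third, multiplied by $s_i$, is odd and $T$-periodic, so it contributes zero. The remainder contributes at most $2LN^2a_p^2$ and the noise at most $2a_p^2$. Only the noise contribution depends on the slot. \hfill$\square$

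\section{Distributed Event-Triggered Policies}

For $B\ge1$ and real numbers $s_1,\dots,s_{2N}$, let $c\in\mathbb R^N$ be the lexicographically smallest solution of the linear program
\begin{equation}\label{eq:lp}
\min_{\|c\|\le B}\ \max_{1\le j\le N}\Big|s_j-\sum_{l=1}^Nc_ls_{j+l}\Big| ,
\end{equation}
and set $\mathcal E_B(s_1,\dots,s_{2N})=\sum_{l=1}^Nc_ls_l$. This operation fits a recurrence to the data and extends the sequence one step backward.

In what follows, a player \emph{moves} to a point by holding, during the second half of a slot, the constant input that brings $\hat\theta_i$ to that point. A player that is already there keeps $u_i=0$.

\begin{definition}[NES Extrapolation Policy]\label{def:main}
Consider a round of epoch $p$ that starts at $\hat\theta=x$. Let $g_i^j$ be the estimate \eqref{eq:est} obtained in its slot $j=0,\dots,2N-1$. The threshold is $\sigma=a_p/2$ in the first two rounds of the epoch and $\sigma=a_p$ in the others. The policy of player $i$ has two components.
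\begin{enumerate}
\item The triggering rules are
\begin{align}
v_i^1&=\begin{cases}\operatorname{sgn}(g_i^0)\min\{|g_i^0|,r_p\},&|g_i^0|>\sigma,\\0,&\text{otherwise},\end{cases}\label{eq:trig1}\\
v_i^{j+1}&=\begin{cases}g_i^j-g_i^0,&|g_i^j-g_i^0|>4a_p^2,\\0,&\text{otherwise},\end{cases}\qquad 1\le j\le 2N-1.\label{eq:trig2}
\end{align}
\item In slot $j\le2N-2$, the player moves to $x_i+v_i^{j+1}$. In the last slot, it moves to
\begin{equation}\label{eq:step}
x_i^+=x_i-\Delta_i,\qquad \Delta_i=\mathcal E_{B_p}(v_i^1,\dots,v_i^{2N}).
\end{equation}
\end{enumerate}
\end{definition}

Each player uses only its own measurements. We write $v=v^1$ and call the round \emph{active} if $v\ne0$. The idea is that the game itself multiplies by the Jacobian, so that $v^j\approx H(x)^{j-1}v$. The term that precedes this sequence is the Newton direction $H(x)^{-1}v$.

Under Assumption~\ref{as:multi}, $H$ may be singular away from the equilibria, and we add a search.

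\begin{definition}[NES Extrapolation Policy with Search]\label{def:search}
Let $m=m_p$ be the largest positive integer such that
\[
1+(2m^3+1)\big(m^2\lceil1/r_p\rceil+1\big)\le2^{p-1}.
\]
If there is none, epoch $p$ follows Definition~\ref{def:main}. Otherwise its first half does, and its second half is replaced by the following steps.
\begin{enumerate}
\item Every player with $|\hat\theta_i|>m$ resets by moving to $0$.
\item For $l=-m^3,\dots,m^3$ in turn, players $1,\dots,N-1$ play a block of $m^2\lceil1/r_p\rceil$ rounds with $\sigma=r_p$, while $u_N=0$. Player $N$ then makes a test, unless it has already stopped. If $|\hat G_N|\le1/m$, it stops for the rest of the epoch. Otherwise it moves to $l/m^2$.
\end{enumerate}
The reset and each test are allotted the time of one round and use its first slot. In all remaining time, $u=0$.
\end{definition}

\section{Closed-Loop System over Rounds and Epochs}

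Assumption~\ref{as:smooth} is in force in this section, and a number $\beta>0$ is fixed. All estimates concern the actual loop \eqref{eq:loop}.

\subsection{Extrapolation Error}

The minimizer in \eqref{eq:lp} can be nonunique and sensitive to the data. The extrapolated value is nevertheless accurate.

\begin{lemma}\label{le:ext}
Let $A$ be an invertible matrix of order at most $N$ with $\|A^{-1}\|\le\beta$, and let $B\ge B^*:=(1+\beta)^N$. For a vector $v$ and an index $i$, put $z_j=(A^{j-1}v)_i$, $j\ge0$. If $|s_j-z_j|\le\delta$ for $1\le j\le2N$, then
\[
\big|\mathcal E_B(s_1,\dots,s_{2N})-(A^{-1}v)_i\big|\le3B^*B\delta .
\]
\end{lemma}

\textit{Proof:} The eigenvalues of $A^{-1}$ have modulus at most $\beta$. The Cayley--Hamilton theorem for $A^{-1}$ therefore gives $I=\sum_{l=1}^Nb_lA^l$ with $|b_l|\le\binom Nl\beta^l$, where coefficients beyond the order of $A$ are zero. Hence $\|b\|\le B^*-1$, and $z_j=\sum_lb_lz_{j+l}$ for all $j\ge0$. In particular, $b$ is feasible in \eqref{eq:lp}, with cost at most $B^*\delta$.

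Let $c$ be the selected minimizer and put $w_j=z_j-\sum_lc_lz_{j+l}$. For $1\le j\le N$,
\[
|w_j|\le B^*\delta+(1+B)\delta\le3B\delta .
\]
The sequence $w$ obeys the true recurrence, because
\[
\sum_{j=1}^Nb_jw_j=\sum_jb_jz_j-\sum_lc_l\sum_jb_jz_{j+l}=z_0-\sum_lc_lz_l=w_0 .
\]
Thus $|w_0|\le3(B^*-1)B\delta$, and $|\sum_lc_ls_l-z_0|\le|w_0|+B\delta\le3B^*B\delta$. \hfill$\square$

\subsection{Effect of One Round}

\begin{lemma}\label{le:round}
There are constants $C_1$ and $p_0\ge2$, depending only on $N,L,\beta,\lambda,T$, with the following properties. In every round, $v=0$ implies $u\equiv0$, and
\begin{equation}\label{eq:crude}
\|\hat\theta(t)-x\|\le C_1B_p\big(V(x)+a\big).
\end{equation}
For $p\ge p_0$, one has
\begin{equation}\label{eq:small}
a_p\le r_p,\qquad C_0a_p^2\le a_p/8 .
\end{equation}
If $p\ge p_0$, $\sigma\ge a_p/2$ and $\|H(x)^{-1}\|\le\beta$, then the round satisfies
\begin{equation}\label{eq:lyap}
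\|\hat\theta(t)-x\|\le C_1\|v\|,\qquad V(x^+)\le V(x)-\tfrac12\|v\| .
\end{equation}
If moreover $\|v\|<r_p$, then
\begin{equation}\label{eq:quad}
|G_i(x^+)|\le\sigma+a_p/8+C_1B_p\|v\|^2\quad\text{for every }i .
\end{equation}
\end{lemma}

\textit{Proof:} Here $C$ denotes constants that depend only on $N,L,\beta$.

If $v=0$, nobody moves in slot $0$. By the last assertion of Lemma~\ref{le:est}, rule \eqref{eq:trig2} gives $v^2=0$. Inductively, all $v^j$ vanish, and so does $\Delta$. Hence $u\equiv0$.

In general, $g^j$ is measured at $x+v^j$ for $j\ge1$. Lemma~\ref{le:est} and \eqref{eq:trig2} give
\[
\|v^{j+1}-G(x+v^j)+G(x)\|\le N(2C_0+4)a_p^2 .
\]
Put $\eta=\|v\|+a_p$. Since $G$ is Lipschitz and $a_p\le1$, induction yields $\|v^j\|\le C\eta$ for $j\le2N$. Then \eqref{eq:taylor} yields $\|v^{j+1}-H(x)v^j\|\le C\eta^2$, and a second induction gives
\begin{equation}\label{eq:krylov}
\|v^j-H(x)^{j-1}v\|\le C\eta^2,\qquad1\le j\le2N .
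\end{equation}
By \eqref{eq:step}, $\|\Delta\|\le CB_p\eta$. The path of $\hat\theta$ consists of segments between $x$, the points $x+v^j$ and $x^+$. Since $\|v\|\le V(x)+NC_0a_p^2$, estimate \eqref{eq:crude} follows.

Take $p_0\ge2$ such that $B_p\ge B^*$ and $\gamma_p^2\le\min\{r_p,1/(8C_0)\}$ for $p\ge p_0$. This gives \eqref{eq:small} for every $a\in(0,1]$.

Now consider an active round under the hypotheses of \eqref{eq:lyap}. Rule \eqref{eq:trig1} gives $a_p/2\le\|v\|\le Nr_p$, so $\eta\le3\|v\|$ and $B_p\|v\|\le N2^{-p/4}$. Lemma~\ref{le:ext} and \eqref{eq:krylov} imply
\[
\|\Delta-H(x)^{-1}v\|\le CB_p\|v\|^2,\qquad\text{and hence}\qquad\|\Delta\|\le C\|v\| .
\]
This proves the first part of \eqref{eq:lyap}. By \eqref{eq:taylor}, it also gives
\begin{equation}\label{eq:newton}
\|G(x^+)-G(x)+v\|\le CB_p\|v\|^2 .
\end{equation}
Each $v_i$ lies between $0$ and $g_i^0$, so $|G_i(x)-v_i|\le|G_i(x)|-|v_i|+2C_0a_p^2$. Summing over $i$ and using $a_p\le2\|v\|$, we obtain
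\[
V(x^+)\le V(x)-\|v\|+CB_p\|v\|^2\le V(x)-(1-CN2^{-p/4})\|v\| .
\]
Enlarging $p_0$ gives the second part of \eqref{eq:lyap}. For an inactive round, \eqref{eq:lyap} and \eqref{eq:newton} are trivial.

Finally, if $\|v\|<r_p$, no component of $v$ is saturated. Then $|g_i^0-v_i|\le\sigma$, and \eqref{eq:quad} follows from Lemma~\ref{le:est}, \eqref{eq:small} and \eqref{eq:newton}. \hfill$\square$

\medskip
Since $V(x^+)\ge0$, estimate \eqref{eq:lyap} also implies $\|v\|\le2V(x)$.

The same proof applies to rounds played by players $1,\dots,N-1$ with $u_N=0$. In that case $G$, $H$ and $V$ are replaced by $G_F=(G_1,\dots,G_{N-1})$, $H_F$ and $V_F=\|G_F\|$, and Lemma~\ref{le:ext} is used with a matrix of order $N-1$.

\subsection{Effect of One Epoch}

Write $V_p=V(\hat\theta(t_p))$.

\begin{lemma}\label{le:epoch}
Suppose that $\|H^{-1}\|\le\beta$ on $\{V\le\bar V\}$. There is a $p_1\ge p_0$, depending only on $\bar V,N,L,\beta,\lambda,T$, such that, if $p\ge p_1$ and $V_p\le\bar V$, the first $2^{p-1}$ rounds of epoch $p$ end with
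\begin{equation}\label{eq:epoch}
V\le4Na_p+\tfrac12\gamma_pV_p .
\end{equation}
\end{lemma}

\textit{Proof:} Let $\mu=\frac12e^{-8\lambda T_r}$. Choose $p_1\ge p_0$ such that $2\bar V/r_p\le2^{p-2}$ and $2NC_1B_pr_p\le\mu$ for $p\ge p_1$.

By \eqref{eq:lyap}, $V$ does not increase from round to round, so Lemma~\ref{le:round} keeps applying. A round with $\|v\|\ge r_p$ lowers $V$ by at least $r_p/2$, so there are at most $2^{p-2}$ such rounds. At least $2^{p-2}$ of the first $2^{p-1}$ rounds therefore have $\|v\|<r_p$. For these, $\|v\|^2\le2r_pV(x)$, and \eqref{eq:quad} gives
\[
V(x^+)\le2Na_p+\mu V(x).
\]
Since $\mu\le1/2$, each of them multiplies $\max\{V-4Na_p,0\}$ by at most $\mu$. The other rounds do not increase this quantity. The claim follows from $\mu^{2^{p-2}}\le\gamma_p/2$. \hfill$\square$

\section{Stability Analysis and Number of Events}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:inv} hold. Consider the loop \eqref{eq:freq}--\eqref{eq:est} under Definition~\ref{def:main}, with any $\omega>0$, $\lambda>0$ and $a\in(0,1]$. For every $R>0$ there is an $M$, depending only on $R,N,L,\beta,\lambda,T$, such that $\|\theta(0)-\theta^*\|\le R$ implies
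\begin{equation}\label{eq:main}
\|\theta(t)-\theta^*\|\le M\big(\|\theta(0)-\theta^*\|+a\big)e^{-\lambda t},\qquad t\ge0 .
\end{equation}
Consecutive events are at least $T$ apart, and
\begin{equation}\label{eq:count}
n(t)\le8N\log_2(1+t/T_r)+n_0,\qquad t\ge0,
\end{equation}
where $n_0$ depends only on the same quantities and on $a$. In particular, as $\varepsilon\to0$, at most $8N\log_2\ln(1/\varepsilon)+\mathcal O(1)$ events occur before $\|\theta(t)-\theta^*\|\le\varepsilon$ holds permanently.
\end{theorem}

\textit{Proof:} We first establish convergence and then count the events.

\medskip\noindent\underline{\it A. Stability Analysis}\medskip

Let $E=\|\theta(0)-\theta^*\|+a$, and note that $\hat\theta(0)=\theta(0)$. Since $V(x)\le L\|x-\theta^*\|$, estimate \eqref{eq:crude} shows that a round multiplies $\|\hat\theta-\theta^*\|+a$ by at most $1+C_1B_p(L+1)$. There are $2^{p_0}-1$ rounds before $t_{p_0}$. Hence
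\begin{equation}\label{eq:early}
\|\hat\theta(t)-\theta^*\|\le M_0E,\qquad0\le t\le t_{p_0},
\end{equation}
with $M_0$ independent of $a$ and of the initial condition. By \eqref{eq:lyap}, $V_p\le LM_0E$ for all $p\ge p_0$.

Apply Lemma~\ref{le:epoch} with $\bar V=LM_0(R+1)$. The second half of an epoch does not increase $V$, and $a_p=a\gamma_{p+1}$. Therefore
\begin{equation}\label{eq:rec}
\frac{V_{p+1}}{\gamma_{p+1}}\le4Na+\frac12\,\frac{V_p}{\gamma_p},\qquad p\ge p_1 .
\end{equation}
With $M_1=8N+LM_0/\gamma_{p_1}$, it follows that
\begin{equation}\label{eq:Vp}
V_p\le M_1E\gamma_p,\qquad p\ge p_0 .
\end{equation}
By \eqref{eq:lyap}, the sum of $\|v\|$ over all rounds after $t_p$ is at most $2V_p$. Thus $\hat\theta(t)$ converges, and for $t\ge t_p$ it stays within $2C_1V_p$ of $\hat\theta(t_p)$. Its limit is a zero of $G$ by \eqref{eq:Vp}, and so equals $\theta^*$. For $t$ in an epoch $p\ge p_0$, we conclude that
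\[
\|\theta(t)-\theta^*\|\le4C_1V_p+Na_p\le(4C_1M_1+N)Ee^{-\lambda t}.
\]
Together with \eqref{eq:early} and $\|S\|\le Na$, this proves \eqref{eq:main}.

\medskip\noindent\underline{\it B. Avoidance of Zeno Behavior and Event Count}\medskip

The input changes only at multiples of $T$, which gives the dwell time. An inactive round causes no event. An active round causes at most $4N$, including the final return of $u$ to zero. To prove \eqref{eq:count}, it therefore suffices to show that every late epoch has at most two active rounds.

By \eqref{eq:Vp}, $V_p^2\le(M_1E)^2a_p/a=\mathcal O(a_p)$. For large $p$, every round of the epoch has $\|v\|\le2V_p<r_p$, so \eqref{eq:quad} applies. After the first round, it gives $V=\mathcal O(B_pa_p)$. The second round has $\sigma=a_p/2$, and it ends with
\[
|G_i|\le\tfrac58a_p+\mathcal O(B_p^3a_p^2)\le\tfrac34a_p\quad\text{for every }i,
\]
once $p$ is large, because $B_p^3a_p\to0$. At this point, every estimate satisfies $|g_i^0|\le\frac78a_p$, while the threshold is now $a_p$. The third round is thus inactive and leaves $\hat\theta$ unchanged. The same holds for all remaining rounds of the epoch.

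Time $t$ belongs to epoch $\lfloor\log_2(1+t/T_r)\rfloor$, so \eqref{eq:count} follows. The last claim is \eqref{eq:count} at $t=\lambda^{-1}\ln(ME/\varepsilon)$. \hfill$\square$

\begin{remark}[Persistent noise]\rm
Under the assumptions of Theorem~\ref{th:main}, fix one $p\ge p_0$ and repeat its rounds forever with $\sigma=a_p$. Then noise bounded by the constant $a_p^3$ is tolerated. By \eqref{eq:lyap}, each active round lowers $V$ by at least $a_p/2$, so only finitely many events occur. Afterward $|G_i(\hat\theta)|\le2a_p$, and hence $\|\theta(t)-\theta^*\|\le(2\beta+1)Na_p$. Unlike Theorem~\ref{th:main}, this version needs bounds on $L$ and $\beta$ in order to select $p$.
\end{remark}

The next theorem removes the uniqueness of the equilibrium.

\begin{theorem}\label{th:multi}
Let Assumptions~\ref{as:smooth} and~\ref{as:multi} hold. Consider the loop \eqref{eq:freq}--\eqref{eq:est} under Definition~\ref{def:search}, with any $\omega>0$, $\lambda>0$ and $a\in(0,1]$. For every trajectory there are a Nash equilibrium $\theta^*$ and constants $M,n_0$ such that $\|\theta(t)-\theta^*\|\le Me^{-\lambda t}$ and \eqref{eq:count} hold for all $t\ge0$. Consecutive events are at least $T$ apart.
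\end{theorem}

\textit{Proof:} For small $\rho\in(0,1]$, the set $\Omega=\{V\le\rho\}$ is compact. For smaller $\rho$, $H$ is also nonsingular on $\Omega$, since otherwise a limit point would be a singular equilibrium. Fix such a $\rho$, and enlarge $\beta$ so that $\|H^{-1}\|\le\beta$ on $\Omega$. Definition~\ref{def:search} gives $m=m_p\to\infty$ and $r_p\le m^{-5}$.

\medskip\noindent\underline{\it A. Every Late Search Ends in $\Omega$}\medskip

After the reset, $V_F\le V(0)+LNm$. Suppose that a block starts with $V_F\le Km$, where $K=V(0)+LN+2N$. Since $\sigma=r_p$, each active round of the block lowers $V_F$ by at least $r_p/2$, by Lemma~\ref{le:round} for the first $N-1$ players. For $m>2K$, the block must therefore contain an inactive round. There $V_F\le2Nr_p$, and this bound persists to the end of the block. The next move of player $N$ has length at most $2m$, so the next block starts with $V_F\le2N+2Lm\le Km$. By induction, every block ends with $V_F\le2Nr_p$.

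Fix an equilibrium $\theta^\circ$, and let the subscript $F$ select the first $N-1$ coordinates. For large $m$, some $l$ with $|l|<m^3$ satisfies $|l/m^2-\theta_N^\circ|\le m^{-2}$. Suppose that player $N$ reaches this grid point. At the end of the following block, Hadamard's theorem for $G_F(\cdot,\hat\theta_N)$ gives
\[
\|\hat\theta_F-\theta_F^\circ\|\le\beta\|G_F(\hat\theta_F,\hat\theta_N)-G_F(\theta_F^\circ,\hat\theta_N)\|\le\beta(2Nr_p+Lm^{-2}).
\]
Thus $|\hat G_N|=\mathcal O(m^{-2})$, which is below $1/m$ for large $m$. Player $N$ therefore stops at this test, if it has not stopped earlier.

When it stops, $V\le1/m+C_0a_p^2+2Nr_p$. By \eqref{eq:lyap}, the remaining blocks displace $\hat\theta$ by at most $4NC_1r_p$. The search ends with $V\le1/m+\mathcal O(r_p)\le\rho$ for all large $p$, whatever its starting point.

\medskip\noindent\underline{\it B. Later Searches Cause No Events}\medskip

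Suppose that a late epoch starts in $\Omega$. By Lemma~\ref{le:epoch} with $\bar V=\rho$, its first half ends in $\Omega$, with $V\le(4N+1)\gamma_p\le r_p/2$. Since $\Omega$ is bounded and $m$ is large, nobody resets. All estimates then satisfy $|\hat G_i|\le r_p\le1/m$. Hence every round of the search is inactive, and player $N$ stops at its first test. So $u\equiv0$ during the search, and the next epoch also starts in $\Omega$.

From some epoch on, all motion therefore comes from rounds that satisfy \eqref{eq:lyap}, and \eqref{eq:rec} holds. This gives $V_p=\mathcal O(\gamma_p)$. The argument after \eqref{eq:Vp} now proves convergence to a zero $\theta^*$ of $G$ at rate $\lambda$, and Part~B of the preceding proof gives the dwell time and \eqref{eq:count}. The finitely many earlier epochs are absorbed in $M$ and $n_0$. \hfill$\square$

\section{Lower Bound on the Number of Events}

We compare the policy with all schemes that have the same actuation structure. Measurements are noise-free in this section.

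\begin{definition}[Admissible Scheme]\label{def:adm}
Fix $\hat\theta(0)$ and a Lipschitz signal $S:[0,\infty)\to\mathbb R^N$, and let $\theta=\hat\theta+S$ and $\dot{\hat\theta}=u$. An admissible scheme assigns an input $u$ to each game satisfying Assumptions~\ref{as:smooth} and~\ref{as:inv}, subject to two conditions.
\begin{enumerate}
\item The input is right-continuous and piecewise constant, with finitely many events on bounded intervals.
\item If the payoffs of a second game agree with those of the first on a neighborhood of the path $\theta([0,t])$ generated in the first, then both games receive the same input on $[0,t]$.
\end{enumerate}
\end{definition}

Such a scheme may be centralized, and it may use all payoffs and their derivatives along the entire past path. The policy of Definition~\ref{def:main} is admissible, and its dither has finite total length. Define
\[
e(t)=\min\big\{\|\theta(t)-\theta^*\|,\ \|\hat\theta(t)-\theta^*\|\big\}.
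\]

\begin{theorem}\label{th:lower}
Fix an admissible scheme, an integer $q\ge3$ and $\eta>0$. Let $J^0$ be a quadratic game with invertible Jacobian $H^0$ and $H^0_{ii}<0$, whose equilibrium differs from $\theta(0)$. There is a game $J$ that satisfies Assumptions~\ref{as:smooth} and~\ref{as:inv} and $\|J_i-J_i^0\|_{C^q}\le\eta$ for all $i$, with the following property. If $S$ has finite total length, or if $e(t)$ decays faster than every power of $t$, then for some $C>0$
\begin{equation}\label{eq:lower}
e(t)\ge\exp\big(-C(2q+2)^{n(t)}\big),\qquad t\ge0 .
\end{equation}
For $q=3$, accuracy $\varepsilon$ then requires at least $\frac13\log_2\ln(1/\varepsilon)-\mathcal O(1)$ events. In particular, exponential convergence on this game requires $n(t)\ge\frac13\log_2t-\mathcal O(1)$.
\end{theorem}

\textit{Proof:} After each event, we move the equilibrium inside an unvisited ball, away from the path to which the scheme has committed. Balls, lengths and the norm $|\cdot|$ are Euclidean here. This suffices, because $\|\cdot\|\ge|\cdot|$.

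\medskip\noindent\underline{\it A. Construction of the Game}\medskip

Let $z_0$ be the equilibrium of $J^0$, and put $\tau_0=0$ and $A=2q+2$. Take a small $\varrho_0>0$, less than both $1/72$ and $|\theta(0)-z_0|$, and set $\varrho_{k+1}=\varrho_k^A$. If $S$ has finite length, require that length to be at most $1/\varrho_0$, and put $D_k=\infty$. Otherwise put $D_k=1/(\Lambda\varrho_k)$, where $\Lambda$ is a Lipschitz constant of $S$. In both cases, $S$ has length at most $1/\varrho_k$ on every interval of duration $D_k$.

Let $\mathcal B_k$ be the closed ball with center $z_k$ and radius $\varrho_k$. We construct games $J^k$, points $z_k$ and times $\tau_k$ such that:
\begin{itemize}
\item[(i)] the pseudo-gradient of $J^k$ equals $H^0(\theta-z_k)$ on $\mathcal B_k$;
\item[(ii)] the path $\theta([0,\tau_k])$ generated in $J^k$ avoids $\mathcal B_k$.
\end{itemize}
Both hold for $k=0$. Given stage $k$, consider the two paths obtained by holding the input $u(\tau_k)$ for a time $D_k$:
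\[
\hat\pi(t)=\hat\theta(\tau_k)+(t-\tau_k)u(\tau_k),\qquad\pi(t)=\hat\pi(t)+S(t).
\]
Between any two visits of $\pi$ to $\mathcal B_k$, the displacement of $\hat\pi$ is at most $2\varrho_k+1/\varrho_k$. This displacement is also the length of $\hat\pi$. Hence the part of $\pi$ in $\mathcal B_k$ lies in an arc of length at most $3/\varrho_k$. The same is true of the straight path $\hat\pi$.

Together, the two arcs are covered by at most $8/(\varrho_k\varrho_{k+1})$ balls of radius $\varrho_{k+1}$. Triple these radii. Since $N\ge2$, the total volume of the enlarged balls, divided by the volume of a ball of radius $\varrho_k^q$, is at most
\[
\frac{8}{\varrho_k\varrho_{k+1}}\Big(\frac{3\varrho_{k+1}}{\varrho_k^q}\Big)^{N}\le\frac{72\,\varrho_{k+1}}{\varrho_k^{2q+1}}=72\varrho_k<1 .
\]
So there is a point $z_{k+1}$, with $|z_{k+1}-z_k|\le\varrho_k^q$, at distance at least $2\varrho_{k+1}$ from both arcs. It is also at least that far from the parts of the paths outside $\mathcal B_k$, because $\varrho_k-\varrho_k^q>2\varrho_{k+1}$.

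Fix a smooth function $\chi$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$. With $b=H^0(z_k-z_{k+1})$, define
\[
J_i^{k+1}(\theta)=J_i^k(\theta)+b_i\,(\theta-z_k)_i\;\chi\big((\theta-z_k)/\varrho_k\big).
\]
The added term has $C^q$ norm $\mathcal O(\varrho_k^q\varrho_k^{1-q})=\mathcal O(\varrho_k)$, uniformly in $k$. The sum of these norms is $\mathcal O(\varrho_0)$. For small $\varrho_0$, all the games $J^k$ and their limit are therefore within $\eta$ of $J^0$. They also satisfy Assumptions~\ref{as:smooth} and~\ref{as:inv}, since their Jacobians are Lipschitz and uniformly close to $H^0$.

The cutoff equals $1$ on a neighborhood of $\mathcal B_{k+1}\subset\mathcal B_k$, which gives (i) for $k+1$. By (ii) and admissibility, $J^{k+1}$ and $J^k$ generate the same input on $[0,\tau_k]$. Let $\tau_{k+1}$ be the first event after $\tau_k$ in $J^{k+1}$, or $\tau_k+D_k$ if no event occurs by then. Between $\tau_k$ and $\tau_{k+1}$, the actual paths are $\pi$ and $\hat\pi$, which gives (ii) for $k+1$.

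If some $\tau_{k+1}$ is infinite, stop and take $J=J^{k+1}$. Otherwise take $J=\lim_kJ^k$.

\medskip\noindent\underline{\it B. Counting the Events}\medskip

The game $J$ agrees with $J^{k+1}$ outside $\mathcal B_{k+1}$, so both generate the same trajectory up to $\tau_{k+1}$. The equilibrium $\theta^*$ of $J$ is the last $z_k$ if the construction stops. Otherwise it is $\lim_kz_k$, by uniform convergence of the pseudo-gradients. In either case it lies in every $\mathcal B_k$. Hence
\begin{equation}\label{eq:stage}
e(t)\ge\varrho_{k+1}=\varrho_0^{A^{k+1}}\qquad\text{for all finite }t\in[\tau_k,\tau_{k+1}].
\end{equation}
Each finite stage either ends with an event or lasts $D_k\ge D_0$. Since events do not accumulate, the stages cover $[0,\infty)$.

If $S$ has finite length, every finite stage ends with an event. Otherwise, a stage that ends without one has $\tau_{k+1}\ge1/(\Lambda\varrho_k)$, and \eqref{eq:stage} gives $e(\tau_{k+1})\ge(\Lambda\tau_{k+1})^{-A}$. If $e$ decays faster than every power, this happens only finitely often.

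Under either hypothesis, there is thus a $k_0$ such that $k\le n(t)+k_0$ for $t\in[\tau_k,\tau_{k+1})$. Substituting into \eqref{eq:stage} proves \eqref{eq:lower} with $C=A^{k_0+1}\ln(1/\varrho_0)$. The last two claims follow by taking logarithms twice, with $A=8$. \hfill$\square$

\medskip
For duopolies satisfying Assumptions~\ref{as:smooth} and~\ref{as:inv}, the best worst-case coefficient of $\log_2\ln(1/\varepsilon)$ among exponentially convergent admissible schemes therefore lies between $1/3$ and $16$.

\section{ILLUSTRATIVE EXAMPLES}

We give two analytical examples and report no simulations. In both, $\{i,j\}=\{1,2\}$.

First let $J_i=-\theta_i^2/2+\theta_i(3\theta_j+\sin\theta_j)$. Then
\[
H(\theta)=\begin{bmatrix}-1&3+\cos\theta_2\\3+\cos\theta_1&-1\end{bmatrix},\qquad\det H(\theta)\le-3 .
\]
Theorem~\ref{th:main} gives global convergence to the origin, although $KH(0)$ is not Hurwitz for any positive diagonal gain $K$.

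To see how a round works, linearize at the origin, ignore the dead zone in \eqref{eq:trig2}, and take $v=(h,0)$ with $h\ne0$. Player~1 records $h(1,-1,17,-49)$ and player~2 records $h(0,4,-8,76)$. Working separately, both obtain $c=(2,1)/15$ from \eqref{eq:lp}. Their corrections are $\Delta_1=h/15$ and $\Delta_2=4h/15$, which together form $H(0)^{-1}v$.

Next let $J_i=-\theta_i^2/2+2\theta_i\tanh\theta_j$. The equilibria are the origin and $\pm(s,s)$, where $s>0$ solves $s=2\tanh s$. The determinant of $H$ is $-3$ at the origin and positive at the other two equilibria, so Assumption~\ref{as:inv} fails. However, $H_{11}=-1$ and $V\to\infty$ at infinity. Theorem~\ref{th:multi} thus gives exponential convergence to one of the three equilibria from every initial condition.

\section{CONCLUSIONS}

For concave games with a bounded, Lipschitz and uniformly invertible Jacobian, synchronized players who observe only their own payoffs can converge to the exact Nash equilibrium globally and at an assigned exponential rate. They need $\mathcal O(N\log\log(1/\varepsilon))$ events to reach accuracy $\varepsilon$, up to an additive constant. For fixed $N$, this order is optimal among exponentially convergent admissible schemes. The upper bound extends to the games with several equilibria described by Assumption~\ref{as:multi}. The constants $M$ and $n_0$ have not been optimized. The best dependence on $N$, and operation without a common clock, are not settled here.

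\begin{thebibliography}{99}\small
\bibitem{BO} T. Ba\c sar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed. SIAM, 1999.
\bibitem{FKB} P. Frihauf, M. Krsti\'c and T. Ba\c sar, ``Nash equilibrium seeking in noncooperative games,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{YDK} C. T. Yilmaz, M. Diagne and M. Krsti\'c, ``Exponential and prescribed-time extremum seeking with unbiased convergence,'' arXiv:2401.00300.
\bibitem{Zahedi} Z. Zahedi, A. Khayatian, M. M. Arefi and S. Yin, ``Seeking Nash equilibrium in non-cooperative differential games,'' arXiv:2003.01098.
\bibitem{ETES} V. H. P. Rodrigues, T. R. Oliveira, L. Hsu, M. Diagne and M. Krsti\'c, ``Event-triggered and periodic event-triggered extremum seeking control,'' \emph{Automatica}, vol. 174, 112161, 2025.
\bibitem{ROKB1} V. H. P. Rodrigues, T. R. Oliveira, M. Krsti\'c and T. Ba\c sar, ``Nash equilibrium seeking for noncooperative duopoly games via event-triggered control,'' arXiv:2404.07287, 2024.
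\bibitem{ROKB2} V. H. P. Rodrigues, T. R. Oliveira, M. Krsti\'c and T. Ba\c sar, ``Distributed event-triggered Nash equilibrium seeking for noncooperative games,'' arXiv:2505.06691, 2025.
\bibitem{SG1} V. H. P. Rodrigues, T. R. Oliveira, M. Krsti\'c and Z.-P. Jiang, ``Small-gain analysis of robust event-triggered extremum seeking for scalar maps,'' arXiv:2611.25161, 2026.
\bibitem{SG2} V. H. P. Rodrigues, T. R. Oliveira, M. Krsti\'c and Z.-P. Jiang, ``Robust event-triggered extremum seeking: A small gain paradigm,'' arXiv:2612.06890, 2026.
\bibitem{W} D. H. Wiedemann, ``Solving sparse linear equations over finite fields,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{SH} S. Sundaram and C. N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' \emph{Proc. American Control Conference}, 2007.
\bibitem{G} E. Gekeler, ``On the solution of systems of equations by the epsilon algorithm of Wynn,'' \emph{Math. Comp.}, vol. 26, 1972.
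\bibitem{HDT} W. P. M. H. Heemels, M. C. F. Donkers and A. R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{HM} S. Hart and A. Mas-Colell, ``Stochastic uncoupled dynamics and Nash equilibrium,'' \emph{Games Econ. Behav.}, vol. 57, 2006.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ASS} Y. Arjevani, O. Shamir and R. Shiff, ``Oracle complexity of second-order methods for smooth convex optimization,'' \emph{Math. Program.}, vol. 178, 2019.
\bibitem{OR} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\end{thebibliography}

\end{document}
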